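# The Optimal Over-Smoothing Rate under Near-Maximal Augmented Forman-Ricci Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep message-passing Graph Neural Networks (GNNs) can make node features indistinguishable (*over-smoothing*). Fesser and Weber trace this effect to edges $uv$ whose augmented Forman-Ricci curvature $\mathcal{AF}_4$ is close to its maximum, which is about $2d_ud_v$ for endpoints of degrees $d_u,d_v$. Their multi-layer bound covers only regular graphs. We study how far it can be improved. Suppose that every edge of a connected graph satisfies $\mathcal{AF}_4(u,v)\ge 2(1-\eta)d_ud_v$. For $\eta\le10^{-3}$ we prove that all random walk eigenvalues other than $\pm1$ have absolute value at most $2\sqrt\eta$, whatever the degrees, size and diameter. We construct graphs showing that this is best possible. In this range, $2\sqrt\eta$ is therefore the exact worst-case contraction factor per layer on non-bipartite graphs, for GNNs that average over neighbors and use 1-Lipschitz message and update functions. The same holds for all $\eta\le1/4$ if opposite nodes of each quadrangle have degrees within a factor of two. For arbitrary degrees and every $\eta<1/4$ we prove a spectral gap depending only on $\eta$. No such gap exists at $\eta=1/4$.

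## 1 Introduction

A message-passing GNN repeatedly mixes the features of adjacent nodes. If mixing is fast, the features collapse after a few layers (*over-smoothing*; Li et al., 2018). If the graph has bottlenecks, distant nodes barely influence each other (*over-squashing*; Alon and Yahav, 2021). Discrete curvature is used to predict these global effects from local information.

Fesser and Weber (2023) use the augmented Forman-Ricci curvature $\mathcal{AF}_4$, which counts the triangles and quadrangles through an edge. Its maximum depends on the degrees of the edge's own endpoints, and they expect features to collapse quickly when edges come close to that maximum. Their Proposition 3.3 supports this with a multi-layer estimate for regular graphs. As we note in Section 3, however, that estimate gives no contraction for 1-Lipschitz layers.

We ask for the best estimate of this kind on arbitrary graphs. Our hypothesis is
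$$\mathcal{AF}_4(u,v)\ \ge\ 2(1-\eta)\,d_ud_v\qquad\text{for every edge }uv. \tag{$C_\eta$}$$
Since each edge is measured on its own scale, the graph need not be close to regular. For every $\eta>0$, condition $(C_\eta)$ allows unbounded degree ratios, unbounded diameter, and edges of non-positive Ollivier-Ricci curvature (ORC). We show that for small $\eta$ it nevertheless forces smoothing, and we find the exact rate.

| Result | Hypothesis | Degrees | Factor per layer |
|---|---|---|---|
| Ollivier (2009) | ORC $\ge\kappa>0$ | arbitrary | $1-\kappa$ |
| Fesser and Weber (2023) | $\mathcal{AF}_4\ge\delta>0$ | $d$-regular | $3(2d^2-3d+3-\delta)/(d+1)$ |
| **Theorem 3.2(a)** | $(C_\eta)$, $\eta\le10^{-3}$ | arbitrary | $2\sqrt\eta$, optimal |
| **Theorem 3.2(b)** | $(C_\eta)$, $\eta\le1/4$ | ratio $\le2$ across quadrangles | $2\sqrt\eta$, optimal |
| **Theorem 3.4** | $(C_\eta)$, $\eta<1/4$ | arbitrary | $1-c(\eta)$, optimal range of $\eta$ |

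*Table 1: Smoothing bounds for 1-Lipschitz layers with mean aggregation on connected non-bipartite graphs. The second row includes a node in its own neighborhood. That convention adds at most $4\eta/3$ to our factors.*

**Related Work.** Oono and Suzuki (2020) and Cai and Wang (2020) derive over-smoothing from eigenvalue bounds. Topping et al. (2022) and Nguyen et al. (2023) connect over-squashing and over-smoothing to curvature. Jost and Münch (2021) express ORC as a maximum of weighted Forman curvatures, and Micaletto and Nigrelli (2026) determine the best bounds on ORC available from certain local data. The spectral gaps obtained through a lower bound on ORC require that bound to be positive, which $(C_\eta)$ does not ensure.

The local spectral criteria of Żuk (2003) and Oppenheim (2018) use triangles, whereas our eigenvalue bounds also cover triangle-free graphs. The quadrangle criterion of Chung, Graham and Wilson (1989) compares a global count with the global edge density. It does not detect small, weakly attached parts of a graph.

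Our proofs borrow two ideas. Lemma 2 adapts the path case of Shearer's (1985) local lemma, which also underlies the density Turán theorems of Nagy (2011) and Csikvári and Nagy (2012). Lemma 3 compares forward and backward path probabilities, in the spirit of the Varopoulos–Carne bound (Carne, 1985).

**Contributions.**

- For every $0<\eta\le1/4$ we construct graphs satisfying $(C_\eta)$ whose second eigenvalue approaches $2\sqrt\eta$. This limits every possible improvement of the estimate of Fesser and Weber that applies to all such graphs.
- We prove the matching upper bound for all connected graphs satisfying $(C_\eta)$ with $\eta\le10^{-3}$. Under a local condition on degrees, we prove it for all $\eta\le1/4$.
- We show that $(C_\eta)$ excludes bottlenecks, uniformly over connected graphs with arbitrary degrees, exactly when $\eta<1/4$.

## 2 Background and Notation

Graphs $G=(V,E)$ are finite, simple and connected, with at least one edge, and $\eta>0$ throughout. A node $u$ has neighborhood $\mathcal N_u$ and degree $d_u=d(u)$. We write $\mu_u$ for the uniform distribution on $\mathcal N_u$.

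### 2.1 Message Passing

We consider features in Euclidean spaces, updated by
$$\mathbf X_u^{k+1}=\phi_k\Big(\frac1{d_u}\sum_{p\in\mathcal N_u}\psi_k(\mathbf X^k_p)\Big),\tag{2.1}$$
where each $\phi_k$ is $L$-Lipschitz and each $\psi_k$ is $M$-Lipschitz. The *self-loop variant* averages over $\mathcal N_u\cup\{u\}$ instead.

### 2.2 Curvature and the Quadrangle Defect

Let $\triangle(u,v)$ and $\square(u,v)$ count the triangles and quadrangles (4-cycles, chords allowed) through an edge $uv$. The augmentation of Forman's (2003) curvature that we study is
$$\mathcal{AF}_4(u,v)=4-d_u-d_v+3\triangle(u,v)+2\square(u,v).$$
Define the *defect* $\omega(u,v)$ as the fraction of pairs in $\mathcal N_u\times\mathcal N_v$ that are not edges. Then $1-\omega$ is a variant of the edge clustering coefficient of Radicchi et al. (2004). Exactly $\square(u,v)+d_u+d_v-1$ of the pairs are edges, so
$$\mathcal{AF}_4(u,v)=2\big(1-\omega(u,v)\big)d_ud_v-3\big(d_u+d_v-2-\triangle(u,v)\big).\tag{2.2}$$
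The last bracket is non-negative. Hence $(C_\eta)$ implies that all defects are at most $\eta$.

### 2.3 Measuring Over-smoothing and Over-squashing

**Over-smoothing.** Let $P$ be the transition matrix of the simple random walk and $\lambda_2$ its second largest eigenvalue. Let $\lambda(G)$ be the largest absolute value of an eigenvalue other than $\pm1$, or $0$ if there is none. We measure the spread of the features by
$$\mathcal V(\mathbf X)=\Big(\sum_{u,v\in V}\pi_u\pi_v|\mathbf X_u-\mathbf X_v|^2\Big)^{1/2}.$$
Here $\pi$ is the probability vector proportional to $d_u$, or to $d_u+1$ in the self-loop variant.

**Over-squashing.** Let $\operatorname{vol}U=\sum_{u\in U}d_u$, and let $\partial U$ be the set of edges leaving $U$. Bottlenecks are measured by
$$h(G)=\min_{\emptyset\ne U\subsetneq V}\frac{|\partial U|}{\min\{\operatorname{vol}U,\operatorname{vol}(V\setminus U)\}}.$$
We use Cheeger's inequality $h(G)^2/2\le1-\lambda_2\le2h(G)$ (Chung, 1997).

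## 3 Sharp Bounds from $\mathcal{AF}_4$

We first evaluate the existing estimate. On a $d$-regular graph, (2.2) and $d^2\omega\ge\triangle$ give
$$2d^2-3d+3-\mathcal{AF}_4=2d^2\omega+3(d-1-\triangle)\ge2(d-1).$$
For $d\ge2$, the factor in the second row of Table 1 is therefore at least $2$. Our first result shows how much room for improvement there is. It is proved in Appendix A.1.1.

**Theorem 3.1.** Let $0<\eta\le1/4$ and $\varepsilon>0$. There are non-bipartite graphs of arbitrarily large diameter that satisfy $(C_\eta)$ and have
$$\lambda_2>2\sqrt\eta-\varepsilon .$$
In these graphs, every quadrangle has a pair of opposite nodes of equal degree, and some edges have non-positive ORC.

### 3.1 The Rate of Over-smoothing

The graphs in Theorem 3.1 are chains of geometrically growing layers. Our main result, proved in Appendix A.1.2, says that for small $\eta$ no other graph does better.

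**Theorem 3.2.** Let all defects of $G$ be at most $\eta\le1/4$, as is the case under $(C_\eta)$. Assume one of the following:

(a) $\eta\le10^{-3}$.

(b) In every quadrangle, the degree ratios $r_1,r_2\ge1$ of the two pairs of opposite nodes satisfy $(r_1-1)(r_2-1)\le1/(4\eta)$.

Then
$$\lambda(G)\le2\sqrt\eta .$$

Condition (b) holds in particular if all these ratios are at most $2$.

The proof starts from a Bochner-type identity for walks of length three. Walks that do not close up to a quadrangle produce the term $2\sqrt\eta$. Walks that do close up cancel in a regular graph, but leave an error in general. We absorb this error into the slack of the Cauchy–Schwarz inequality. In case (a), this step needs $\lambda(G)$ to be small already, which we establish by a separate global argument.

The consequence for GNNs is proved in Appendix A.1.3.

**Corollary 3.3.** Let $G$ be non-bipartite and satisfy $(C_\eta)$ with $\eta\le1/4$. Every network (2.1) satisfies
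$$\mathcal V(\mathbf X^k)\le\big(LM\lambda(G)\big)^k\,\mathcal V(\mathbf X^0).$$
Under (a) or (b), the factor per layer is thus at most $2LM\sqrt\eta$, and no smaller factor is valid for all such graphs and networks. In the self-loop variant, the displayed bound holds with $\lambda(G)+\frac43\eta(1-\lambda(G))$ in place of $\lambda(G)$, and again no factor below $2LM\sqrt\eta$ is valid.

### 3.2 The Onset of Over-squashing

For larger $\eta$ and arbitrary degrees, we can still say exactly when bottlenecks become possible. The proof is in Appendix A.1.4.

**Theorem 3.4.** There is an absolute constant $C$ such that every graph with all defects at most $\eta<1/4$ satisfies
$$\min\{h(G),\,1-\lambda(G)\}\ \ge\ \exp\Big(-C\log^3\frac2{1-4\eta}\Big).$$
Among graphs satisfying $(C_{1/4})$, both $h(G)$ and $1-\lambda(G)$ can be arbitrarily small.

## 4 Discussion

Near-maximal $\mathcal{AF}_4$ on every edge forces over-smoothing on non-bipartite graphs without any regularity. For small $\eta$, the rate is twice the square root of the relative curvature deficit. The extremal graphs mix because the walk drifts toward nodes of high degree. Along the chain, neighboring random walks do not move closer on average, which is why ORC misses the effect.

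The relevant quantity is the ratio $\mathcal{AF}_4(u,v)/(d_ud_v)$. It would be interesting to test it as a score for rewiring. We conjecture that Theorem 3.2 holds for all $\eta\le1/4$ without (a) or (b).

## 5 Limitations

For $10^{-3}<\eta<1/4$ and unrestricted degrees, we do not determine the exact rate. Condition $(C_\eta)$ concerns every edge and is strong, so sparse benchmark graphs will typically violate it. Corollary 3.3 does not cover attention, sum aggregation or residual connections.

## References

- U. Alon, E. Yahav. On the bottleneck of graph neural networks and its practical implications. ICLR, 2021.
- C. Cai, Y. Wang. A note on over-smoothing for graph neural networks. arXiv:2006.13318, 2020.
- T. K. Carne. A transmutation formula for Markov chains. Bull. Sci. Math., 1985.
- F. Chung. *Spectral Graph Theory*. AMS, 1997.
- F. Chung, R. Graham, R. Wilson. Quasi-random graphs. Combinatorica, 1989.
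- P. Csikvári, Z. L. Nagy. The density Turán problem. Combin. Probab. Comput., 2012. arXiv:1407.7873.
- L. Fesser, M. Weber. Mitigating over-smoothing and over-squashing using augmentations of Forman-Ricci curvature. arXiv:2309.09384, 2023.
- R. Forman. Bochner's method for cell complexes and combinatorial Ricci curvature. Discrete Comput. Geom., 2003.
- J. Jost, F. Münch. Characterizations of Forman curvature. arXiv:2110.04554, 2021.
- Q. Li, Z. Han, X.-M. Wu. Deeper insights into graph convolutional networks for semi-supervised learning. AAAI, 2018.
- G. Micaletto, T. Nigrelli. Local limits and fast bounds for Ollivier–Ricci curvature. arXiv:2603.13535, 2026.
- Z. L. Nagy. A multipartite version of the Turán problem: density conditions and eigenvalues. Electron. J. Combin., 2011.
- K. Nguyen, H. Nong, V. Nguyen, N. Ho, S. Osher, T. Nguyen. Revisiting over-smoothing and over-squashing using Ollivier-Ricci curvature. ICML, 2023.
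- Y. Ollivier. Ricci curvature of Markov chains on metric spaces. J. Funct. Anal., 2009.
- K. Oono, T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. ICLR, 2020.
- I. Oppenheim. Local spectral expansion approach to high dimensional expanders, Part I. Discrete Comput. Geom., 2018.
- F. Radicchi, C. Castellano, F. Cecconi, V. Loreto, D. Parisi. Defining and identifying communities in networks. PNAS, 2004.
- J. B. Shearer. On a problem of Spencer. Combinatorica, 1985.
- J. Topping, F. Di Giovanni, B. Chamberlain, X. Dong, M. Bronstein. Understanding over-squashing and bottlenecks on graphs via curvature. ICLR, 2022.
- A. Żuk. Property (T) and Kazhdan constants for discrete groups. Geom. Funct. Anal., 2003.

## A Appendix

**Reduction to bipartite graphs.** If $G$ is not bipartite, its bipartite double cover is connected and has the same degrees, defects and value of $\lambda$. Quadrangles of the cover project to quadrangles of $G$, so (b) is inherited. For the bounds in Theorems 3.2 and 3.4, and in Appendix A.2, we may therefore assume that $G$ is bipartite with sides $V_0,V_1$ and all defects at most $\eta$. We may also assume $\lambda:=\lambda(G)>0$, so that $\lambda=\lambda_2<1$. Put $\theta=\sqrt\eta$.

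Let $s(v,w)=\mu_v(V\setminus\mathcal N_w)$. We will often use
$$s(v,w)\ge1-\frac{d_w}{d_v},\qquad \mathbb E_{w\sim\mu_u}\,s(v,w)=\omega(u,v)\le\eta\quad\text{for every edge }uv.\tag{A.1}$$

**Random walks of length three.** Choose a uniform edge $xy$ with $x\in V_0$. Then choose $x'\sim\mu_y$ and $y'\sim\mu_x$ independently. The walk $(x',y,x,y')$ is a stationary random walk, and each outcome has probability $1/(|E|d_xd_y)$. Call it *closed* if $x'y'\in E$ and *open* otherwise. The indicators of these events are $\mathbf 1_c$ and $\mathbf 1_o$. Each of the swaps $x\leftrightarrow x'$ and $y\leftrightarrow y'$ permutes the closed walks.

Fix $f\ne0$ with $Pf=\lambda f$. Since $0<\lambda<1$, we have $\mathbb Ef(x)=\mathbb Ef(y)=0$ and $\mathbb Ef(x)^2=\mathbb Ef(y)^2$. Normalize the latter to $1$, and set
$$a=f(y')-f(y),\quad b=f(x')-f(x),\quad \alpha=\Big(1-\frac{d_x}{d_{x'}}\Big)_+,\quad\beta=\Big(1-\frac{d_y}{d_{y'}}\Big)_+ .$$
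Define $R_{xy}\ge0$, the *slack* $\Sigma$ and the *error* $\mathcal E$ by
$$R_{xy}^2=\tfrac12\mathbb E[a^2+b^2\mid x,y],\qquad \Sigma=\mathbb E[\theta R_{xy}^2+\mathbf 1_oab],\qquad \mathcal E=\mathbb E[\mathbf 1_c\alpha\beta|ab|].$$

**Cores and lifts.** A *$t$-core* is a non-empty set $S\subseteq V$ with $\mu_v(S)\ge t$ for all $v\in S$. Given a walk $(x_0,\dots,x_\ell)$ from $S$ to $S'$, a *lift* is a walk $(y_0,\dots,y_\ell)$ from $S$ to $S'$ with $y_j\in\mathcal N_{x_j}$ for all $j$.

### A.1 Proofs of the Main Results

#### A.1.1 Theorem 3.1

*Proof.* Choose a rational $r>1$ and put $p=r^2/(1+r^2)$ and $q=1-p$. We can make $pq$ smaller than $\eta$ and arbitrarily close to it.

For $\ell\ge2$, take layers $W_0,\dots,W_{2\ell}$ of sizes $|W_i|=Kr^i$, where $K$ is large and all sizes are integers. Join consecutive layers completely, and make $W_{2\ell}$ a clique. The graph is non-bipartite and has diameter $2\ell$. From an interior layer, the random walk moves up with probability $p$ and down with probability $q$.

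The defects are as follows.

- Between $W_0$ and $W_1$, the defect is $0$.
- Between $W_i$ and $W_{i+1}$ with $1\le i\le2\ell-2$, the non-edges form $W_{i-1}\times W_{i+2}$, so the defect is $pq$.
- Between $W_{2\ell-1}$ and $W_{2\ell}$, it is $qr/(1+r)+O(1/K)$.
- Inside $W_{2\ell}$, it is $(1+r)^{-2}+O(1/K)$.

All are at most $pq+O(1/K)$, and all degrees are at least $K$. By (2.2), condition $(C_\eta)$ holds for large $K$.

We use the classical eigenfunctions of the biased walk. Let $F=r^{-i}\sin(\pi i/\ell)$ on $W_i$. Let $F_1$ and $F_2$ be its restrictions to $0<i<\ell$ and to $\ell<i<2\ell$, extended by zero. On the support of $F_j$,
$$PF_j=2\sqrt{pq}\,\cos(\pi/\ell)\,F_j .$$
The two supports are disjoint and no edge joins them. The min-max principle gives $\lambda_2\ge2\sqrt{pq}\cos(\pi/\ell)$. This exceeds $2\sqrt\eta-\varepsilon$ for suitable $r$ and all large $\ell$.

If two nodes lie in different layers, their common neighbors lie in a single layer. This proves the claim on quadrangles.

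Finally, let $uv$ join two interior layers. The layer index is 1-Lipschitz, and its means under $\mu_u$ and $\mu_v$ differ by $1$. So the transport distance between these measures is at least $1$, and the ORC of $uv$ is non-positive. $\square$

#### A.1.2 Theorem 3.2

*Proof.* By Lemma 1(i), it suffices to show $\mathcal E\le\Sigma$.

**Case (b).** Lemma 1(ii), the swap $x\leftrightarrow x'$ and (A.1) give
$$2\theta\Sigma\ge\mathbb E\Big[\mathbf 1_c\frac{d_x}{d_{x'}}s(x',x)a^2\Big]\ge\mathbb E[\mathbf 1_c\,\alpha(1-\alpha)a^2].$$
Likewise $2\theta\Sigma\ge\mathbb E[\mathbf 1_c\,\beta(1-\beta)b^2]$. Averaging and applying the AM–GM inequality, we get
$$2\theta\Sigma\ge\mathbb E\big[\mathbf 1_c\sqrt{\alpha\beta(1-\alpha)(1-\beta)}\,|ab|\big].$$
A closed walk with $\alpha\beta>0$ is a quadrangle with $r_1-1=\alpha/(1-\alpha)$ and $r_2-1=\beta/(1-\beta)$. By (b), the square root is at least $2\theta\alpha\beta$. Hence $\Sigma\ge\mathcal E$.

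**Case (a).** Here $\theta\le0.0317$. We proceed in three steps.

*Step 1: $\lambda\le0.97$.* Suppose otherwise. Let $n_0^2=\mathbb Ef_+(x)^2$ and $n_1^2=\mathbb Ef_+(y)^2$, with $n_0,n_1>0$. Since $Pf_+\ge\lambda f_+$,
$$\mathbb E[f_+(x)f_+(y)]\ge\lambda\max\{n_0^2,n_1^2\}\ge\lambda n_0n_1.$$

Call the edge $xy$ *light* if $d_x<\frac89\max_{z\in\mathcal N_y}d_z$. Applying (A.1) and Markov's inequality with a maximizing $z$, we see that given $y$, the edge is light with probability at most $9\eta$. Let
$$T_x=\{y\in\mathcal N_x:\ f(y)>0\text{ and }xy\text{ is not light}\}.$$
Cauchy–Schwarz, applied separately to the light edges and the others, yields
$$\lambda n_0n_1\le\Big(3\theta+\max_x\sqrt{\mu_x(T_x)}\Big)n_0n_1 .$$
So some $x\in V_0$ has $\mu_x(T_x)\ge0.874^2\ge\frac34+3\eta$.

Fix this $x$. Let $T'$ be the set of nodes $z$ that have a neighbor in $T_x$ and satisfy $s(x,z)\le3\eta$. By (A.1) and Markov's inequality, $\mu_y(T')\ge\frac23$ for each $y\in T_x$. Each $z\in T'$ has at least $\frac34d_x$ neighbors in $T_x$, and $d_z\le\frac98d_x$. Hence $\mu_z(T_x)\ge\frac23$.

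Thus $T'\cup T_x$ is a $\frac23$-core, and $f>0$ on its part in $V_1$. The same argument for $-f$ gives a $\frac23$-core with $f<0$ on its part in $V_1$. The two cores are disjoint in $V_1$. They are then disjoint in $V_0$ too, because $\frac23>\frac12$. Lemma 3 now gives $\frac49-\eta\le\frac13$, a contradiction.

*Step 2: $\lambda\le0.07$.* We have $|ab|\le f(x)^2+f(x')^2+f(y)^2+f(y')^2$. Therefore
$$\mathcal E\le\mathbb E\big[\alpha\,(f(x')^2+f(y)^2)\big]+\mathbb E\big[\beta\,(f(x)^2+f(y')^2)\big].$$
Given $(x',y)$, the node $x$ has law $\mu_y$, so $\mathbb E[\alpha\mid x',y]\le\eta$ by (A.1). Similarly $\mathbb E[\beta\mid x,y']\le\eta$. Hence $\mathcal E\le4\eta$, and Lemma 1(i) and (ii) give
$$(\lambda-2\theta)(1-\lambda^2)\le4\eta .$$
By Step 1, $1-\lambda^2\ge0.059$, so $\lambda\le0.132$. Then $1-\lambda^2\ge0.98$, so $\lambda\le0.07$.

*Step 3: absorbing the error.* Put $k=2/(1-\lambda)\le2.16$, and define
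$$\rho=\Big|\sqrt{s(x',x)}\,R_{x'y}-\theta|b|\Big|,\qquad\tilde\rho=\Big|\sqrt{s(y',y)}\,R_{xy'}-\theta|a|\Big| .$$
The law of $(x,y,x')$ is symmetric in $x,x'$, and that of $(y,x,y')$ is symmetric in $y,y'$. So Lemma 1(iii) gives $\mathbb E\rho^2\le3\theta\Sigma$ and $\mathbb E\tilde\rho^2\le3\theta\Sigma$. By (A.1) and Lemma 1(iv) for the edges $x'y$ and $xy'$,
$$\sqrt\alpha\,\big(|f(x')|+|f(y)|\big)\le k(\theta|b|+\rho),\qquad\sqrt\beta\,\big(|f(x)|+|f(y')|\big)\le k(\theta|a|+\tilde\rho).\tag{A.2}$$

We cover the closed walks with $\alpha\beta>0$ by three events and bound the contribution of each to $\mathcal E$.

*(1) Closed walks with $\alpha,\beta>\frac19$.* Let $w=\min\{\alpha,\beta\}$. Adding the inequalities (A.2) and using $1\le3\sqrt w$, we get
$$(1-3k\theta)\sqrt w\,(|a|+|b|)\le k(\rho+\tilde\rho),$$
where $1-3k\theta\ge0.794$. Moreover $\alpha\beta|ab|\le w(|a|+|b|)^2/4$ and $\mathbb E(\rho+\tilde\rho)^2\le12\theta\Sigma$. The contribution is therefore at most
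$$\frac{3k^2}{0.794^2}\,\theta\Sigma\le22.3\,\theta\Sigma .$$

*(2) Closed walks with $0<\beta\le\frac19$.* Call this event $\Omega$. A walk in $\Omega$ is at most $\frac98$ times as likely as its image under $y\leftrightarrow y'$. Let $\rho'$ be the value of $\rho$ at that image. Using $\beta\le s(y',y)$ and Lemma 1(ii), we obtain
$$\mathbb E[\mathbf 1_\Omega\,\beta b^2]\le\tfrac98\,\mathbb E[\mathbf 1_c\,s(y,y')b^2]\le\tfrac94\theta\Sigma,\qquad \mathbb E[\mathbf 1_\Omega\,\rho'^2]\le\tfrac98\cdot3\theta\Sigma .$$
The first inequality of (A.2), applied to the walk and to its image, gives
$$\alpha|a|\le k(2\theta|b|+\rho+\rho').$$
Multiply by $\beta|b|$ and take expectations over $\Omega$. By Cauchy–Schwarz and $\beta^2\le\beta/9$, the contribution is at most
$$k\Big(\tfrac92\theta+\tfrac12\big(1+\sqrt{9/8}\big)\sqrt3\Big)\theta\Sigma\le4.2\,\theta\Sigma .$$

*(3) Closed walks with $0<\alpha\le\frac19$.* By symmetry, these also contribute at most $4.2\,\theta\Sigma$.

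In total, $\mathcal E\le30.7\,\theta\Sigma\le\Sigma$. $\square$

#### A.1.3 Corollary 3.3

*Proof.* Applying a Lipschitz map at every node multiplies $\mathcal V$ by at most its Lipschitz constant. Also, $\mathcal V^2$ is twice the variance under $\pi$, and $-1$ is not an eigenvalue of $P$. So applying $P$ multiplies $\mathcal V$ by at most $\lambda(G)$. This proves the bound.

For optimality, take a graph from Theorem 3.1, which satisfies (b). Let $\mathbf X^0$ be an eigenfunction for $\lambda_2$, and let $\phi_k,\psi_k$ be multiplication by $L,M$.

For the self-loop variant, note that every node $v$ has a neighbor $u$ with $d_u\ge2$. By $(C_\eta)$ and (2.2), $2\eta d_ud_v\ge3(d_u-1)$, so $d_v\ge3/(4\eta)$. Let $\mathsf A$ and $\mathsf D$ be the adjacency and degree matrices. The Rayleigh quotient of the new averaging operator is
$$\frac{g^\top(\mathsf A+I)g}{g^\top(\mathsf D+I)g}=(1-\tau)\frac{g^\top\mathsf Ag}{g^\top\mathsf Dg}+\tau,\qquad\tau=\frac{g^\top g}{g^\top(\mathsf D+I)g}\le\frac{4\eta}3 .$$
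By the min-max principle, its smallest eigenvalue is at least $-\lambda(G)$. Its second largest lies between $\lambda_2$ and $\lambda(G)+\frac43\eta(1-\lambda(G))$. Both claims follow as before. $\square$

#### A.1.4 Theorem 3.4

*Proof.* The claim for $\eta=1/4$ follows from Theorem 3.1 and Cheeger's inequality. For $\eta<1/4$, it suffices to bound $h$ for bipartite graphs. Cheeger's inequality then bounds $1-\lambda$ for all graphs through the double cover, and hence also $h$.

Put $\varepsilon=1-4\eta$, $t=\frac14+\frac\theta2$ and $\gamma=t^2-\eta$. Then $\theta<t<\frac12$, $1-2t\ge\varepsilon/4$ and $\gamma\ge\varepsilon/32$. Below, "core" means $t$-core. By Lemma 3, any two cores are within distance $\ell_0=\lfloor1+2\log_2(1/\gamma)\rfloor$. Set
$$\ell_1=3\ell_0+8,\qquad c=\gamma2^{-\ell_1},\qquad\sigma=\frac c{2\ell_1},\qquad\xi=\sigma^{\ell_1}.$$
Let $\Delta_i$ be the maximum degree on $V_i$, attained at $v_i$.

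*Step 1: sets without a core expand.* Suppose $U$ contains no core. Then we can delete its nodes one by one so that each node $v$ has fewer than $td_v$ neighbors left in $U$ when it is deleted. So $U$ spans at most $t\operatorname{vol}U$ edges, and
$$|\partial U|\ge(1-2t)\operatorname{vol}U\ge\tfrac\varepsilon4\operatorname{vol}U.\tag{A.3}$$

*Step 2: cores near $v_0$ and $v_1$.* Let
$$S_i=\mathcal N_{v_i}\cup\{z\in V_i:s(v_i,z)\le\tfrac12\}.$$
By (A.1), each node of $\mathcal N_{v_i}$ has at least a fraction $1-2\eta\ge\frac12$ of its neighbors in $S_i$. Each other node $z\in S_i$ has at least $\Delta_i/2\ge d_z/2$ neighbors in $\mathcal N_{v_i}$. Thus $S_i$ is a core, all its nodes are within distance $2$ of $v_i$, and
$$\operatorname{vol}S_i\le3\operatorname{vol}\mathcal N_{v_i}\le3\Delta_0\Delta_1 .$$

*Step 3: cores are joined through nodes of high degree.* Let $S,S'$ be cores. By Step 2 and the choice of $\ell_0$, some walk $(x_j)$ of length $1\le\ell\le\ell_1$ runs from $S$ through $v_0$ and $v_1$ to $S'$.

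Choose $y_j\sim\mu_{x_j}$ independently. For $|i-j|=1$, the event that $y_iy_j\in E$ and $d(y_j)<\sigma d(x_i)$ has probability less than $\sigma$, as one sees by conditioning on $y_j$. There are $2\ell$ such events. By Lemma 2, $(y_j)$ is a lift with probability at least $c\ge2\ell\sigma$. So some lift satisfies $d(y_j)\ge\sigma d(x_i)$ whenever $|i-j|=1$.

Perform this operation $\ell$ times in succession, and call the result $(z_j)$. Then $d(z_j)\ge\sigma^\ell d(x_i)$ for all $i\equiv j+\ell\pmod2$. These are exactly the indices for which $x_i$ is on the same side as $z_j$. Hence $(z_j)$ is a walk from $S$ to $S'$ with
$$d(z_j)\ge\xi\Delta_i\qquad\text{whenever }z_j\in V_i.\tag{A.4}$$

*Step 4: cuts between cores are large.* Suppose $S\subseteq U$ and $S'\subseteq V\setminus U$. Every lift of $(z_j)$ uses an edge of $\partial U$. For independent $y_j\sim\mu_{z_j}$, the probability that $y_{j-1}y_j\in\partial U$ is at most $|\partial U|/(d(z_{j-1})d(z_j))$. By Lemma 2 and (A.4),
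$$|\partial U|\ge c\,\xi^2\Delta_0\Delta_1/\ell_1.\tag{A.5}$$

*Step 5: the total volume is bounded.* Let $S$ be any core and apply Step 3 with $S'=S_0$. By Lemma 2, some $w\in S$ is the first node of at least $c\prod_{j=1}^\ell d(z_j)$ lifts of $(z_j)$.

In each lift, $y_{j-1}$ is on the same side as $z_j$, so $d(y_{j-1})\le d(z_j)/\xi$. The random walk from $w$ follows a given lift with probability $\prod_{j=1}^{\ell}1/d(y_{j-1})$. Therefore $P^\ell(w,S_0)\ge c\,\xi^{\ell_1}$.

It follows that every core meets the set
$$Z=\{w:\ P^\ell(w,S_0)\ge c\,\xi^{\ell_1}\text{ for some }1\le\ell\le\ell_1\}.$$
Stationarity gives $\sum_wd_wP^\ell(w,S_0)=\operatorname{vol}S_0$, so $\operatorname{vol}Z\le3\ell_1\Delta_0\Delta_1/(c\,\xi^{\ell_1})$. Applying (A.3) to $V\setminus Z$, and using $|\partial Z|\le\operatorname{vol}Z$, we get
$$\operatorname{vol}V\le\frac5\varepsilon\operatorname{vol}Z\le\frac{15\,\ell_1\Delta_0\Delta_1}{\varepsilon\,c\,\xi^{\ell_1}}.\tag{A.6}$$

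If one side of a cut contains no core, we use (A.3). Otherwise we use (A.5) and (A.6). This gives
$$h(G)\ge\min\Big\{\frac\varepsilon4,\ \frac{\varepsilon\,c^2\xi^{\ell_1+2}}{15\,\ell_1^2}\Big\}.$$
Both $\ell_1$ and $\log(1/\sigma)$ are $O(\log(2/\varepsilon))$, which proves the theorem. $\square$

### A.2 Auxiliary Results

#### A.2.1 Lemma 1

**Lemma 1.** The following hold, as do the statements obtained by exchanging $(x,x',b)$ with $(y,y',a)$.

(i) $(\lambda-2\theta)(1-\lambda^2)\le\mathcal E-\Sigma$.

(ii) $\mathbb E[\mathbf 1_c\,s(x,x')a^2]\le2\theta\Sigma$. In particular, $\Sigma\ge0$.

(iii) $\mathbb E\big(\sqrt{s(x,x')}\,R_{xy}-\theta|b|\big)^2\le3\theta\Sigma$.

(iv) $(1-\lambda)(|f(x)|+|f(y)|)\le2R_{xy}$ for every edge $xy$.

*Proof.* (i) Values of $f$ that are $j$ steps apart on the stationary walk have expected product $\lambda^j$. Hence $\mathbb Ea^2=\mathbb Eb^2=2(1-\lambda^2)$ and $\mathbb E[ab]=\lambda^3-\lambda$. It follows that
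$$(\lambda-2\theta)(1-\lambda^2)=-\mathbb E[\mathbf 1_cab]-\Sigma .$$
The quantity $(1-\alpha)/d_x=1/\max\{d_x,d_{x'}\}$ is invariant under $x\leftrightarrow x'$, while $b$ changes sign. So $\mathbb E[\mathbf 1_c(1-\alpha)ab]=0$. In the same way, the swap $y\leftrightarrow y'$ gives $\mathbb E[\mathbf 1_c\alpha(1-\beta)ab]=0$. Thus $\mathbb E[\mathbf 1_cab]=\mathbb E[\mathbf 1_c\alpha\beta ab]$, which proves (i).

For the other parts, condition on the edge $xy$ and write $\mathbb E'$ for the conditional expectation. Put $s=s(x,x')$, $A=(\mathbb E'a^2)^{1/2}$, $B=(\mathbb E'b^2)^{1/2}$, $R=R_{xy}$ and
$$\Sigma'=\theta R^2+\mathbb E'[\mathbf 1_oab].$$
Then $\Sigma$ is the average of $\Sigma'$ over edges, and $\mathbb E's\le\theta^2$. Given $x'$, the walk is open with probability $s$.

(ii) Let $A_o=\mathbb E'[\mathbf 1_oa^2\mid x']^{1/2}$ and $A_c=\mathbb E'[\mathbf 1_ca^2\mid x']^{1/2}$, so that $A_o^2+A_c^2=A^2$. By Cauchy–Schwarz, $|\mathbb E'[\mathbf 1_oa\mid x']|\le\sqrt s\,A_o$. Therefore
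$$2\theta\Sigma'\ge\mathbb E'\big[sA^2+\theta^2b^2-2\theta|b|\sqrt s\,A_o\big]=\mathbb E'\big(\sqrt s\,A_o-\theta|b|\big)^2+\mathbb E'[sA_c^2].$$
Drop the square and average over edges.

(iii) By Cauchy–Schwarz, $\mathbb E'[\sqrt s\,|b|]=\theta B\tau$ for some $\tau\in[0,1]$. Then
$$\Sigma'\ge\theta(R^2-AB\tau),\qquad\mathbb E'\big(\sqrt s\,R-\theta|b|\big)^2\le\theta^2(R^2+B^2-2RB\tau).$$
It remains to check $R^2+B^2-2RB\tau\le3(R^2-AB\tau)$. Both sides are affine in $\tau$. At $\tau=0$, the inequality says $B^2\le2R^2$, which is clear. At $\tau=1$, it says $(R-B)^2\le\frac32(A-B)^2$, which holds because $R$ lies between $A$ and $B$.

(iv) We have $A\ge|\mathbb E'a|=|\lambda f(x)-f(y)|\ge|f(y)|-\lambda|f(x)|$. Similarly $B\ge|f(x)|-\lambda|f(y)|$. Add these and use $A+B\le2R$. $\square$

#### A.2.2 Lemma 2

**Lemma 2.** Let $t\in(0,1)$ satisfy $\gamma:=t^2-\eta>0$ and $\eta\le t(1-t)$. Let $(x_0,\dots,x_\ell)$, with $\ell\ge1$, be a walk from a $t$-core $S$ to a $t$-core $S'$. Then independent samples $y_j\sim\mu_{x_j}$ form a lift with probability at least $\gamma2^{1-\ell}$.

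*Proof.* Let $p_j$ be the probability that $y_0\in S$ and $(y_0,\dots,y_j)$ is a walk, and put $p_{-1}=1$. The event $y_{j-1}y_j\notin E$ has probability at most $\eta$ and is independent of $y_0,\dots,y_{j-2}$. Hence
$$p_j\ge p_{j-1}-\eta p_{j-2}.$$
We have $p_0/p_{-1}\ge t$. By induction, $p_j/p_{j-1}\ge1-\eta/t\ge\max\{t,\frac12\}$ for $j\ge1$.

At the last step we also require $y_\ell\in S'$. By the same argument, the probability of a lift is at least
$$tp_{\ell-1}-\eta p_{\ell-2}\ge(t-\eta/t)\,p_{\ell-1}\ge\gamma2^{1-\ell}.\qquad\square$$

#### A.2.3 Lemma 3

**Lemma 3.** Let $t$ and $\gamma$ be as in Lemma 2. If $S,S'$ are disjoint $t$-cores at distance $\ell$, then
$$\gamma\le1-t\qquad\text{and}\qquad\ell\le1+2\log_2(1/\gamma).$$

*Proof.* Let $d^+(v)$ and $d^-(v)$ count the neighbors of $v$ that are farther from $S$ and closer to $S$, respectively. Let $\nu(v)$ be the fraction of neighbors at the same distance from $S$ as $v$. Let $\Gamma$ be the set of walks of length $\ell$ from $S$ to $S'$.

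For $y\in\Gamma$, the node $y_j$ is at distance exactly $j$ from $S$. The core property and the AM–GM inequality give
$$d^+(y_0)\le(1-t)d(y_0),\quad d^-(y_\ell)\le(1-t)d(y_\ell),\quad\sqrt{d^+(y_j)d^-(y_j)}\le\tfrac12\big(1-\nu(y_j)\big)d(y_j).\tag{A.7}$$

Define
$$\Phi(y)=\sqrt{d(y_0)d(y_\ell)}\,\prod_{j=1}^{\ell-1}d(y_j),\qquad Q=\max_{y\in\Gamma}\prod_{j=1}^{\ell-1}\big(1-\nu(y_j)\big).$$
Choose $x\in\Gamma$ maximizing $\Phi$. Let $\Lambda\subseteq\Gamma$ be its set of lifts, and put $\Pi=\prod_{j=0}^\ell d(x_j)$. By Lemma 2, $|\Lambda|\ge\gamma2^{1-\ell}\Pi$.

For $y\in\Lambda$, let
$$p(y)=\frac1{d(x_0)}\prod_{j=0}^{\ell-1}\frac1{d^+(y_j)},\qquad q(y)=\frac1{d(x_\ell)}\prod_{j=1}^{\ell}\frac1{d^-(y_j)} .$$
Here $p(y)$ is the probability of tracing $y$ when we start from $\mu_{x_0}$ and always step to a uniform neighbor farther from $S$. Likewise, $q(y)$ is the probability of tracing $y$ backward when we start from $\mu_{x_\ell}$ and always step closer to $S$. Each sums to at most $1$ over $\Lambda$, so $\sum_{y\in\Lambda}\sqrt{p(y)q(y)}\le1$.

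By (A.7) and $\Phi(y)\le\Phi(x)$,
$$\big(p(y)q(y)\big)^{-1/2}\le(1-t)\,2^{1-\ell}Q\,\Pi .$$
Hence $|\Lambda|\le(1-t)2^{1-\ell}Q\,\Pi$. Comparing the two bounds on $|\Lambda|$ gives $\gamma\le(1-t)Q$. Since $Q\le1$, the first claim follows.

For the second claim, take any $y\in\Gamma$. In every lift of $y$, the $j$-th node is at distance $j$ from $S$. Lemma 2 therefore gives $\prod_{j=1}^{\ell-1}\nu(y_j)\ge\gamma2^{1-\ell}$. Since $\nu(1-\nu)\le\frac14$, we obtain $Q\le2^{1-\ell}/\gamma$. Thus $\gamma^2\le2^{1-\ell}$. $\square$
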